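# On Policy Evaluation With Many Confounded Aggregate Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shift-share designs in which neither the shares nor the shocks are exogenous. Each of $S$ sectoral shocks, observed for $T$ periods, is correlated with up to $r$ unobserved confounders with unknown loadings. Arkhangelsky and Korovkin solve the one-shock problem with balancing weights and ask how to combine variation over time with variation over sectors. We show that balance is not enough once $S\ge T^{1+\epsilon}$: no estimator is uniformly consistent, even if exactly balancing weights exist. We then construct an estimator that exploits differences in the timing of shocks and confounders and allows arbitrary fixed baseline outcomes. Its error is of order $(ST)^{-1/2}+S^{1/2}T^{-3/2}+S^{r-1/2}T^{-3r/2}$, and we prove that this is the minimax rate. With one confounder per sector, uniformly consistent estimation is possible if and only if $S=o(T^3)$.

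## 1 Introduction

Many empirical studies combine a large number of aggregate shocks into one instrument. Autor, Dorn and Hanson (2013), for example, weight industry-level import shocks by local employment shares. Such designs are justified by assuming that the shares are exogenous (Goldsmith-Pinkham, Sorkin and Swift, 2020) or that the shocks are (Adão, Kolesár and Morales, 2019; Borusyak, Hull and Jaravel, 2022). Both assumptions fail if an industry's shock moves together with unobserved changes in its technology or demand.

Arkhangelsky and Korovkin (2019), henceforth AK, address this threat for a single shock. They use the time dimension to learn unit weights that remove the confounder. Their Section 4.3 introduces a version of their model with $S$ sectors and leaves open how to use both time and sectors for identification. This paper answers that question.

Let $Y_t,W_t\in\mathbb R^n$ collect the outcomes and treatments of $n$ units in period $t\le T$. We observe shocks $Z_{ts}$ and a share matrix $\Gamma=(\gamma_1,\dots,\gamma_S)$. The model is

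$$
\begin{aligned}
Y_t&=\alpha_t^{(y)}+\tau W_t+\sum_{s\le S}\Theta_s^{(y)}H_{ts},\\
W_t&=\alpha_t^{(w)}+\sum_{s\le S}\pi_{ts}\gamma_sZ_{ts}+\sum_{s\le S}\Theta_s^{(w)}H_{ts}.
\end{aligned}\tag{1.1}
$$

The confounders $H_{ts}\in\mathbb R^r$ are unobserved and correlated with $Z_{ts}$. Their loadings $\Theta_s^{(k)}$ and the baseline outcomes $\alpha_t^{(k)}$ are fixed and unknown. Every sector thus brings an instrument and also new confounders. When $S>T$, the confounding term can have full rank.

Our first contribution is to show how far the identification argument of AK reaches. If exactly balancing weights exist, then $\tau$ can be estimated when $S=o(T)$. If $S\ge T^{1+\epsilon}$, no estimator is uniformly consistent under this assumption.

Our second and main contribution is an estimator that passes this barrier. It replaces each shock with a combination of its own leads and lags, and then runs the usual shift-share regression. It requires the confounders to differ from the shocks in their timing and in their incidence across units. Its error is of order

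$$
R_{S,T}:=\frac1{\sqrt{ST}}+\frac1{\sqrt S}\left[\frac{S}{T^{3/2}}+\Big(\frac{S}{T^{3/2}}\Big)^{r}\right],\tag{1.2}
$$

and we prove a matching lower bound for every $r$. For $S\le T$, the two sources of variation multiply, and the rate is the one available with valid shocks. For larger $S$ the error grows, but it still vanishes exactly when $S=o(T^{3r/(2r-1)})$. This boundary does not change if confounders may be weak or absent. We also give confidence sets that are robust to weak identification. With effects that vary over units and periods, a version of the estimator recovers a convex average.

The identifying idea has precedents. Freyaldenhoven, Hansen and Shapiro (2019) use leads of a policy as instruments for an observed proxy of the confounder. The same logic underlies proximal inference (Miao, Geng and Tchetgen Tchetgen, 2018) and quasi-differencing (Holtz-Eakin, Newey and Rosen, 1988). Those papers have a fixed number of confounders. Here no proxy for a given sector is available, and all $rS$ confounders are mixed in one panel. Our construction uses sample splitting to remove bias, as in Angrist and Krueger (1995), and adjugates in place of inverses, as in Graham and Powell (2012).

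In the shift-share literature, Adão, Kolesár and Morales (2019) allow sectoral confounders when regional controls proxy for them. A recent preprint (*Spectrally Residualized Shift-Share Instruments*, 2026) allows endogenous shocks whose conditional means are reflected in the share matrix. We need neither condition. Methods for interactive fixed effects (Bai, 2009; Armstrong, Weidner and Zeleneev, 2022) treat the number of factors as small relative to $T$.

Our negative result on balance is a relative of the lower bound of Verzelen and Gassiat (2018) for explained variance under an unknown design; see also Kong and Valiant (2018). The model and the proof differ. The lower bound (1.2) uses moment matching in the manner of Cai and Low (2011) and Wu and Yang (2020).

Section 2 introduces the estimator, Section 3 states the results, Section 4 gives extensions, and Section 5 concludes. Proofs are in the Appendix.

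We write $\|\cdot\|_2$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert–Schmidt norms, and $\sigma_{\min}$ for the smallest singular value. The relation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on the constants in the assumptions. All $O_p$ statements are uniform over the models that satisfy the stated assumptions.

## 2 An Example

### 2.1 Conventional Analysis

Let $r=1$, let the $Z_{ts}$ be independent with mean zero and unit variance, and suppose

$$
H_{ts}=m_{0s}Z_{ts}+m_{1s}Z_{t-1,s}+\text{independent noise}.
$$

Then

$$
\mathbb E[\gamma_s^\top(Y_t-\tau W_t)Z_{t-j,s}]=\gamma_s^\top\Theta_s^{(y)}m_{js},\qquad j=0,1.
$$

For $j=0$ this is the bias of the conventional shift-share moment, and it does not average out over sectors. The filtered shock $m_{1s}Z_{ts}-m_{0s}Z_{t-1,s}$ is a valid instrument, but its coefficients are unknown.

To learn them, let $\Pi^\perp$ project on the orthogonal complement of the columns of $\Gamma$. By (1.1),

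$$
X_t:=\begin{pmatrix}\Pi^\perp Y_t\\ \Pi^\perp W_t\end{pmatrix}=a_t+\sum_s\Theta_s^\perp H_{ts},\qquad
\Theta_s^\perp:=\begin{pmatrix}\Pi^\perp(\Theta_s^{(y)}+\tau\Theta_s^{(w)})\\ \Pi^\perp\Theta_s^{(w)}\end{pmatrix},\tag{2.1}
$$

where $a_t$ is fixed. The shocks are related to $X_t$ only through the confounders. The two vectors $\mathbb E[X_tZ_{t-j,s}]=\Theta_s^\perp m_{js}$ have a $2\times2$ Gram matrix $Q_s$, and

$$
\big(\operatorname{tr}(Q_s)I-Q_s\big)\begin{pmatrix}1\\0\end{pmatrix}=\|\Theta_s^\perp\|_2^2\,m_{1s}\begin{pmatrix}m_{1s}\\-m_{0s}\end{pmatrix}.
$$

A valid filter is therefore a polynomial in moments of the data, and it can be estimated without bias.

### 2.2 New Estimator

In general, the researcher chooses an observed vector $\phi_{ts}\in\mathbb R^p$, $p\ge r+1$, such as a window of leads and lags of $Z_{ts}$. She also chooses a gap $\ell$ beyond which shocks are independent. The default values of the other inputs are $\zeta=S+T$, $\lambda=0$ and $G=1$. We set $0^0=1$.

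**Algorithm 1.**

1. Keep the periods $\ell,2\ell,\dots$. Allocate them uniformly at random to $G$ groups and a training set $I_0$. Each group has $2r+2$ folds of $m=\lfloor T/(4\ell G(r+1))\rfloor$ periods, and $I_0$ receives the rest.
2. Compute $P=\zeta\big(\zeta I+\sum_{t\in I_0}X_tX_t^\top\big)^{-1}$.
3. In each group, with folds $I_1,\dots,I_{2r+2}$, compute for every sector
$$
\hat C_{s,j}=\frac1m\sum_{t\in I_j}X_t\phi_{ts}^\top\ \ (j\le 2r),\qquad \hat Q_{s,k}=\hat C_{s,2k-1}^\top P\,\hat C_{s,2k}\ \ (k\le r),\qquad \hat\mu_s=\frac1m\sum_{t\in I_{2r+1}}Z_{ts}\phi_{ts}.
$$
4. Set $\hat N_{s,0}=I_p$ and $\hat N_{s,k}=\frac1k\operatorname{tr}(\hat Q_{s,k}\hat N_{s,k-1})I_p-\hat Q_{s,k}\hat N_{s,k-1}$. For $t\in I_{2r+2}$, define the filtered shock
$$
\tilde Z_{ts}=\phi_{ts}^\top\Big(\sum_{k=0}^r\lambda^{r-k}\hat N_{s,k}\Big)\hat\mu_s .
$$
5. For group $g$ and a panel $V$, let $\Psi_g(V)=\frac1{Sm}\sum_{t\in I_{2r+2}}V_t^\top\Gamma\tilde Z_t$. Report $\hat\tau=\sum_g\Psi_g(Y)\big/\sum_g\Psi_g(W)$.

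### 2.3 Discussion

#### 2.3.1 Intuition

Step 4 is the Faddeev–LeVerrier recursion, with an independent estimate of the matrix at each stage. With $\lambda=0$, the expected filter is exactly orthogonal to the sector's confounders. Step 2 shrinks the directions in which the baseline outcomes are large. For $S\ge T$, this leaves an error of order at most $S/T^{3/2}$ in a typical $\hat Q_{s,k}$. When $S\gg T^{3/2}$, each estimated filter can be mostly noise. The filters are unbiased, however, so averaging over sectors divides their error by $\sqrt S$. This explains (1.2).

#### 2.3.2 Limitations

Our conditions and those of AK are not nested. If $H_{ts}$ is a constant multiple of $Z_{ts}$ plus independent noise, as in their simulations, then timing carries no information and our method does not apply. We assume static effects, independent sectors and a known bound $r$. Our results concern rates, and we do not study performance in small samples.

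## 3 Theoretical Analysis

### 3.1 Causal Model

As in AK, the units are fixed and only the aggregate variables are random. Write $\Theta^{(k)}=(\Theta_1^{(k)},\dots,\Theta_S^{(k)})$, define $\Theta^\perp$ in the same way, and fix $K\ge1$.

**Assumption 3.1 (Outcomes).** The data satisfy (1.1). For all $t,s$ and $k\in\{y,w\}$,

$$
|\tau|,\ \|\Gamma\|_{op},\ \|\Theta^{(k)}\|_{op}\le K,\qquad \|\gamma_s\|_2\ge1/K,\qquad 1/K\le\pi_{ts}\le K,\qquad \|\alpha_t^{(k)}\|_2^2\le K^2S .
$$

The normalization corresponds to multiplying all $n$-vectors by $\sqrt{S/n}$. In the original units, the last condition bounds the cross-sectional mean square of the baseline outcomes. They are otherwise unrestricted and may contain any trends, breaks or factors. The bound on $\|\Gamma\|_{op}$ holds if each unit's shares sum to one and each sector's shares sum to $O(n/S)$. The first stage may vary over periods and sectors, but its variation over units is given by the shares. This is the counterpart of AK's linear exposures. There is no restriction on $n$.

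**Assumption 3.2 (Aggregate variation).** Let $\nu_{ts}=(Z_{ts},H_{ts}^\top)^\top$. The vectors $(\nu_{ts},\phi_{ts})$, for $s\le S$ and $t\in\{\ell,2\ell,\dots\}$, are independent and have mean zero. Their coordinates have $L^{10}$ norm at most $K$. The matrix

$$
J_s:=\mathbb E[\nu_{ts}\phi_{ts}^\top]=\begin{pmatrix}\mu_s^\top\\ M_s\end{pmatrix},\qquad \mu_s\in\mathbb R^p,\quad M_s\in\mathbb R^{r\times p},
$$

does not depend on $t$.

The joint law of a shock and its confounders is unknown and may differ across sectors. Section 4.2 relaxes both the independence over time and the constancy of $J_s$.

### 3.2 Heterogeneity

We consider three identifying conditions.

**Assumption 3.3 (Distinct timing and incidence).** At least $S/K$ sectors satisfy $\sigma_{\min}(J_s)\ge1/K$ and $\sigma_{\min}(\Theta_s^\perp)\ge1/K$.

In the example, the first inequality says that $m_{1s}$ is bounded away from zero. The second says that the confounder's loadings are not spanned by the shares. The next condition instead allows confounders of any strength, including zero.

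**Assumption 3.4 (Relative version).** For every $s$, there is $v_s$ with $\|v_s\|_2\le K$, $\mu_s^\top v_s=1$ and $M_sv_s=0$. In addition, $|\gamma_s^\top\Theta_s^{(k)}h|\le K\|\Theta_s^\perp h\|_2$ for all $h\in\mathbb R^r$ and $k\in\{y,w\}$.

The last condition is a favorable many-sector form of the assumptions of AK. They require weights that approximately remove the confounder and the baseline outcomes. Here each sector has weights that do so exactly.

**Assumption 3.5 (Exact balance).** We have $r=1$. The pairs $(Z_{ts},H_{ts})$ are i.i.d. standard bivariate normal with correlation $\rho$, where $1-\rho^2\ge1/K$. There is $\Omega\in\mathbb R^{n\times S}$ such that, for all $t$ and $k$,

$$
\|\Omega\|_{op}\le K,\qquad \Omega^\top\Gamma=I_S,\qquad \Omega^\top\Theta^{(k)}=0,\qquad \Omega^\top\alpha_t^{(k)}=0 .
$$

### 3.3 Statistical Properties

Throughout, $K,r,p,\ell$ are fixed and $T\to\infty$.

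**Theorem 1 (Rate of convergence).** *Suppose Assumptions 3.1–3.3 hold and $R_{S,T}\to0$. With the default inputs,*

$$
\hat\tau=\tau+O_p(R_{S,T}).
$$

Without confounding, the expected default filter is zero. A small $\lambda>0$ makes the estimator consistent in that case as well.

**Theorem 2 (Confounders of any strength).** *Suppose Assumptions 3.1, 3.2 and 3.4 hold and $R_{S,T}\to0$. Let $\delta=R_{S,T}+T^{-1/4}$, and use $G=1$, $\zeta=S+T^{5/4}$ and $\lambda=\delta^{2/(2r+1)}$. Then $\hat\tau=\tau+O_p(\delta^{1/(2r+1)})$.*

We do not claim that the rate in Theorem 2 is optimal. The next result shows that its range of consistency is optimal, as is the rate in Theorem 1.

**Theorem 3 (Optimality).** *For each $r\ge1$ there are $K_0,T_0,c>0$ with the following property. Let $K\ge K_0$, $T\ge T_0$, $S\ge1$ and $n\ge(r+1)S+T$. Let $\Gamma^\top\Gamma=I_S$, $\phi_{ts}=(Z_{ts},\dots,Z_{t-r,s})^\top$ and $\ell=r+1$. Then every estimator $\tilde\tau$ satisfies*

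$$
\sup\ \Pr\big(|\tilde\tau-\tau|\ge c\min\{R_{S,T},1\}\big)\ge\tfrac14 ,
$$

*where the supremum is over models that satisfy all of Assumptions 3.1–3.4. This holds even with Gaussian shocks and the known first stage $W_t=\Gamma Z_t$.*

**Corollary 1.** *Consider the models that satisfy Assumptions 3.1, 3.2 and either 3.3 or 3.4, in the setting of Theorem 3. A uniformly consistent estimator exists if and only if $S=o(T^{3r/(2r-1)})$.*

This follows because $R_{S,T}\to0$ exactly in that case.

For inference, take $\lambda=0$ and several groups. Let $\psi_g(\tau')=\Psi_g(Y)-\tau'\Psi_g(W)$, and define the Anderson–Rubin set

$$
\mathcal C=\Big\{\tau':\ \Big|\sum_g\psi_g(\tau')\Big|\le z_{1-\alpha/2}\Big(\sum_g\psi_g(\tau')^2\Big)^{1/2}\Big\}.
$$

Let $\mathcal F$ be generated by the allocation of periods and the data in $I_0$.

**Theorem 4 (Inference).** *Suppose Assumptions 3.1 and 3.2 hold, $\lambda=0$, $\zeta=S+T$ and $m\ge1$. Given $\mathcal F$, the $\psi_g(\tau)$ are independent with mean exactly zero. If*

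$$
\sum_g\mathbb E[\psi_g(\tau)^4|\mathcal F]\Big/\Big(\sum_g\mathbb E[\psi_g(\tau)^2|\mathcal F]\Big)^2\to_p0,\tag{3.1}
$$

*then $\Pr(\tau\in\mathcal C)\to1-\alpha$. If Assumption 3.3 holds and $G\to\infty$, the diameter of $\mathcal C$ is $O_p((ST)^{-1/2})$ when $SG\le T$. It is $O_p(G^{r-1/2}R_{S,T})$ whenever this quantity tends to zero.*

Coverage requires no identifying condition. With Gaussian $(\nu_{ts},\phi_{ts})$, each $\psi_g(\tau)$ is a Gaussian polynomial of fixed degree and has bounded kurtosis. Condition (3.1) then says only that no group accounts for a fixed share of the variance.

The final result shows that balance cannot replace timing.

**Theorem 5 (Limits of balance).** *Consider the models that satisfy Assumptions 3.1 and 3.5.*

*(a) If $S=o(T)$, there is an estimator with error $O_p(\sqrt{S/T})$.*

*(b) Let $K\ge6$ and $\epsilon>0$. There are $c,C>0$ such that, if $S\ge T^{1+\epsilon}$, $n\ge CS$, $\Gamma^\top\Gamma=I_S$ and $T$ is large, every estimator satisfies $\sup\Pr(|\tilde\tau-\tau|\ge c)\ge1/4$.*

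With one confounder per sector, the critical value of $\log S/\log T$ is therefore one under balance and three under timing.

## 4 Extensions

### 4.1 Heterogeneous Treatment Effects

The weights of AK can be negative, and their analysis excludes effects that change over time. Filtering the shocks avoids both problems if the filter is learned from the first stage.

**Proposition 1.** *In (1.1), replace $\tau$ by $\operatorname{diag}(\tau_{1t},\dots,\tau_{nt})$ with $|\tau_{it}|\le K$. Use $X_t=\Pi^\perp W_t$, and suppose the conditions of Theorem 1 hold with $\Theta_s^\perp=\Pi^\perp\Theta_s^{(w)}$. Then*

$$
\hat\tau=\frac{\sum_{i,s,t}d_s\pi_{ts}\gamma_{is}^2\tau_{it}}{\sum_{i,s,t}d_s\pi_{ts}\gamma_{is}^2}+O_p(R_{S,T}),\qquad d_s:=\det(\Theta_s^{\perp\top}P\Theta_s^\perp)\det(J_sJ_s^\top)\ge0,
$$

*where $t$ ranges over the last fold.*

### 4.2 Richer Dynamics

**Proposition 2.** *(a) Suppose that $\pi_{ts}$ does not depend on $t$, but $\mathbb E[\nu_{ts}\phi_{ts}^\top]$ may. Let $J_s$ be its average over the retained periods. Theorem 1 holds if $\Psi_1$ is averaged over all orderings of the $2r+2$ folds.*

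*(b) Suppose the sectors are independent and each is $\beta$-mixing over time, with coefficients at most $\beta(\cdot)$. Let $\ell$ grow so that $ST\beta(\ell)\to0$. Theorem 1 holds with $T/\ell$ in place of $T$ in $\zeta$ and $R_{S,T}$.*

Geometric mixing thus costs only logarithmic factors.

## 5 Conclusion

A shift-share design can identify a causal effect when every share and every shock is endogenous. Balancing across units handles about as many confounders as there are periods. Differences in timing handle many more, because sector-specific corrections only need to be right on average. Equation (1.2) gives the exact order of the resulting error.

## Appendix A: Proofs

Part I analyzes the estimator. Part II proves Theorem 3, and Part III proves Theorem 5.

### A.1 Part I

#### A.1.1 Technical Lemmas

For a $p\times p$ matrix $Q$, define

$$
N_0(Q)=I,\qquad N_k(Q)=\tfrac1k\operatorname{tr}(QN_{k-1}(Q))I-QN_{k-1}(Q),\qquad N^\lambda(Q)=\sum_{k=0}^r\lambda^{r-k}N_k(Q).
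$$

**Lemma A.1.** *Let $Q=M^\top AM$, where $M$ is $r\times p$ and $A\succeq0$. Let $J$ stack $\mu^\top$ on top of $M$. Then*

$$
MN_r(Q)=0,\qquad \mu^\top N_r(Q)\mu=\det(A)\det(JJ^\top).
$$

*If $q_1,\dots,q_r$ are the $r$ largest eigenvalues of $Q$ and $\lambda>0$, then*

$$
N^\lambda(Q)=\prod_{j\le r}(\lambda+q_j)\cdot\lambda(\lambda I+Q)^{-1}.
$$

*Proof.* Let $e_k$ be the $k$th elementary symmetric polynomial, and let $q_{-j}$ be the list of all eigenvalues except the $j$th. We have $\sum_jq_je_{k-1}(q_{-j})=ke_k(q)$ and $e_k(q)-q_je_{k-1}(q_{-j})=e_k(q_{-j})$. By induction, $N_k(Q)$ has the eigenvectors of $Q$ and the eigenvalues $e_k(q_{-j})$. Since $q_j=0$ for $j>r$, the formula for $N^\lambda$ follows.

If $Q$ has rank below $r$, then $N_r(Q)=0$ and $\det(A)\det(JJ^\top)=0$. Otherwise $\ker Q=\ker M$, and $N_r(Q)=\det(A)\det(MM^\top)\Pi_{\ker M}$. Finally, $\det(JJ^\top)=\det(MM^\top)\|\Pi_{\ker M}\mu\|_2^2$. ∎

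Call a panel *regular* if $V_t=b_t+\sum_sB_{ts}\nu_{ts}$ with fixed coefficients, $\|b_t\|_2^2\lesssim S$, and $B_t=(B_{t1},\dots,B_{tS})$ bounded in operator norm. The panels $Y$, $W$, $Y-\tau W$, $X$ and $Z$ are regular. For a set $I$ of retained periods, let

$$
\Sigma_I^V=|I|^{-1}\sum_{t\in I}(b_tb_t^\top+B_tB_t^\top).
$$

Its trace is $\lesssim S$.

**Lemma A.2.** *For a regular panel and fixed matrices $L_s$,*

$$
\mathbb V\Big[\frac1{|I|}\sum_{t\in I}\sum_sV_t^\top L_s\phi_{ts}\Big]\le\frac C{|I|}\sum_s\operatorname{tr}(L_s^\top\Sigma_I^VL_s).
$$

*Proof.* By independence over periods, it is enough to treat one $t$, which we suppress. Write

$$
\sum_sV^\top L_s\phi_s=\sum_sb^\top L_s\phi_s+\sum_s\nu_s^\top B_s^\top L_s\phi_s+\sum_{s\ne s'}\nu_{s'}^\top B_{s'}^\top L_s\phi_s .
$$

The first two sums have independent terms. In the third, terms with different unordered pairs $\{s,s'\}$ are uncorrelated. By the moment bounds, the variance is at most a constant times $\sum_s\|L_s^\top b\|_2^2+\sum_{s,s'}\|B_{s'}^\top L_s\|_{HS}^2$. ∎

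Let $\mathcal F_0$ be generated by $I_0$ and its data. Let $I_*$ be the union of all folds, and note that $|I_0|$ and $|I_*|$ are of order $T$. Define

$$
\bar\Sigma=\Sigma^X_{I_*}=|I_*|^{-1}\sum_{t\in I_*}a_ta_t^\top+\Theta^\perp\Theta^{\perp\top},\qquad \kappa=\|P^{1/2}\bar\Sigma P^{1/2}\|_{HS}/m .
$$

**Lemma A.3.** *If $\zeta\ge S+T$, then $\mathbb E\kappa^2\lesssim S\zeta/(Tm^2)$.*

*Proof.* Since $0\preceq P\preceq I$,

$$
m^2\kappa^2\lesssim S+|I_*|^{-2}\sum_{t,u\in I_*}(a_t^\top Pa_u)^2 .
$$

The terms with $t=u$ contribute $\lesssim S^2/T$. Both this and $S$ are at most $S\zeta/T$.

Now draw distinct $t,u$ uniformly from $I_*$. Given $(\mathcal F_0,t,u)$, the mean of $X_t^\top PX_u$ is $a_t^\top Pa_u$. It therefore suffices to bound $\mathbb E(X_t^\top PX_u)^2$.

Let $\mathbf X$ have columns $X_v$ for $v\in I_0\cup\{t,u\}$, and put $\mathcal H=\mathbf X^\top(\zeta I+\mathbf X\mathbf X^\top)^{-1}\mathbf X$. By the Woodbury identity, the $\{t,u\}$ block of $\mathcal H$ is $I_2-(I_2+\mathcal B)^{-1}$, where $\mathcal B=(X_t,X_u)^\top P(X_t,X_u)/\zeta$. Hence $\mathcal H_{tu}=\mathcal B_{12}/\det(I_2+\mathcal B)$, and

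$$
|X_t^\top PX_u|\le\zeta|\mathcal H_{tu}|w_tw_u,\qquad w_t:=1+\|X_t\|_2^2/\zeta .
$$

Because $0\preceq\mathcal H\preceq I$, we have $\sum_v\mathcal H_{tv}^2\le\mathcal H_{tt}\le\|X_t\|_2^2/\zeta$. Given the data, $t$ and the set $I_0\cup\{t,u\}$, the index $u$ is uniform on the other $|I_0|+1$ elements of that set. Using $2w_t^2w_u^2\le w_t^4+w_u^4$ and symmetry,

$$
\mathbb E(X_t^\top PX_u)^2\le\zeta^2\,\mathbb E[\mathcal H_{tu}^2w_t^4]\le\frac{\zeta\,\mathbb E[\|X_t\|_2^2w_t^4]}{|I_0|+1}\lesssim\frac{S\zeta}T .
$$

The last step uses $\mathbb E\|X_t\|_2^{10}\lesssim S^5$ and $\zeta\ge S$. ∎

Define $A_s=\Theta_s^{\perp\top}P\Theta_s^\perp$ and $Q_s=M_s^\top A_sM_s$.

**Lemma A.4.** *For a regular panel and $\lambda\in[0,1]$,*

$$
\mathbb E[\Psi_g(V)|\mathcal F]=\frac1{Sm}\sum_{t\in I_{2r+2}}\sum_s\gamma_s^\top B_{ts}J_sN^\lambda(Q_s)\mu_s,\tag{A.1}
$$

$$
\mathbb E\big[\mathbb V[\Psi_g(V)|\mathcal F]\,\big|\,\mathcal F_0\big]\lesssim\frac1S\Big(\frac1m+\kappa^2+\kappa^{2r}\Big).\tag{A.2}
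$$

*Proof.* Condition on $\mathcal F$. Each fold $I$ supplies an array $(m^{-1}\sum_{t\in I}V'_t\phi_{ts}^\top)_{s\le S}$. Here $V'=X$ for the first $2r$ folds, $V'=Z$ for the next, and $V'=V$ for the last. The arrays are independent, and $\Psi_g(V)$ is affine in each of them. Substituting their means gives (A.1).

*Step 1: removing the dependence across sectors.* Replace the arrays, one at a time, by independent Gaussian arrays with the same means. In each Gaussian array, let all $pS$ columns be independent with covariance $C\Sigma_I^{V'}/m$. By Lemma A.2, this increases the covariance of the array in the positive semidefinite order. Given the other arrays, $\Psi_g(V)$ is affine in the one being replaced. Its mean is thus unchanged, and its second moment does not decrease. After all replacements, $\Psi_g(V)$ is an average of $S$ independent sector terms.

*Step 2: one sector.* The term for sector $s$ is a sum of bounded multilinear functions of the independent arguments

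$$
m^{-1}\sum_{t\in I_{2r+2}}(\gamma_s^\top V_t)\phi_{ts},\qquad \hat\mu_s,\qquad \hat Q_{s,1},\dots,\hat Q_{s,r},
$$

now computed from the Gaussian arrays. These arguments have fixed dimensions and bounded means. Expanding around the means bounds the variance by $C[\prod_j(1+v_j)-1]$, where $v_j$ is the total variance of argument $j$. Up to constants, the first two variances are at most $\gamma_s^\top\Sigma^V_{I_{2r+2}}\gamma_s/m$ and $1/m$. For $\hat Q_{s,k}$, built from folds $I$ and $I'$, the bound is

$$
\frac1m\operatorname{tr}\big(\Theta_s^{\perp\top}P(\Sigma_I^X+\Sigma_{I'}^X)P\Theta_s^\perp\big)+\frac1{m^2}\operatorname{tr}(P\Sigma_I^XP\Sigma_{I'}^X).
$$

*Step 3: averaging over the allocation.* Each product of these bounds is an average of nonnegative terms, with at most one period taken from each fold. Given $\mathcal F_0$, its expectation is an average over tuples of distinct periods in $I_*$. This is at most a constant times the average over all tuples. We may therefore replace every fold by $I_*$. The left side of (A.2) is at most

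$$
\frac C{S^2}\sum_s\big[(1+\bar v_s)(1+1/m)(1+u_s+\kappa^2)^r-1\big],
$$

where $\bar v_s=\gamma_s^\top\Sigma^V_{I_*}\gamma_s/m$ and $u_s=\operatorname{tr}(\Theta_s^{\perp\top}P\bar\Sigma P\Theta_s^\perp)/m$.

The operator norm bounds on $\Gamma$ and $\Theta^\perp$ give $\sum_s(\bar v_s+u_s)\lesssim S/m$. Also, $u_s\lesssim\|P\bar\Sigma P\|_{op}/m\le\kappa$. Each bracket is thus at most a constant times

$$
(\bar v_s+u_s+1/m)(1+\kappa^{2r})+\kappa^2+\kappa^{2r}.
$$

Summing over $s$ proves (A.2). ∎

#### A.1.2 Results in the Main Text

**Proof of Theorem 1.** We have $\hat\tau-\tau=\Psi_1(Y-\tau W)/\Psi_1(W)$. By (A.1) and Lemma A.1, with $d_s=\det(A_s)\det(J_sJ_s^\top)\ge0$,

$$
\mathbb E[\Psi_g(Y-\tau W)|\mathcal F]=0,\qquad \mathbb E[\Psi_g(W)|\mathcal F]=\frac1{Sm}\sum_{t\in I_{2r+2}}\sum_s\pi_{ts}\|\gamma_s\|_2^2\,d_s .\tag{A.3}
$$

Lemma A.3 gives $\kappa^2=O_p(S^2/T^3+S/T^2)=O_p(S^2/T^3+1/T)$. By (A.2) and Chebyshev's inequality, both statistics are within $O_p(R_{S,T})$ of their conditional means.

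It remains to bound $S^{-1}\sum_sd_s$ from below. Let $\varrho_s=\zeta^{-1}\sum_{t\in I_0}\|\Theta_s^{\perp\top}X_t\|_2^2$. Then $\mathbb E\sum_s\varrho_s\lesssim ST/\zeta\le S$. Fix $\varepsilon>0$. With probability at least $1-\varepsilon$, at least half of the sectors in Assumption 3.3 have $\varrho_s\le C/\varepsilon$. For such a sector, take a unit vector $h$ and put $\theta=\Theta_s^\perp h$. By Cauchy–Schwarz,

$$
h^\top A_sh=\theta^\top P\theta\ge\frac{\|\theta\|_2^4}{\theta^\top P^{-1}\theta}\ge\frac{K^{-4}}{C+\varrho_s}.
$$

So $d_s$ exceeds a positive constant, depending on $\varepsilon$, in at least $S/(2K)$ sectors. ∎

**Proof of Theorem 2.** Now $\kappa^2=O_p(S^2/T^3+S/T^{7/4})=O_p(S^2/T^3+T^{-1/2})$. By (A.2), both statistics are within $O_p(\delta)$ of their conditional means.

Let $Q_s^0=M_s^\top\Theta_s^{\perp\top}\Theta_s^\perp M_s$. Since $I-P\preceq\zeta^{-1}\sum_{t\in I_0}X_tX_t^\top$,

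$$
\frac1S\sum_s\|Q_s-Q_s^0\|_{op}\lesssim\frac1S\operatorname{tr}\big(\Theta^{\perp\top}(I-P)\Theta^\perp\big)=O_p(T/\zeta)=O_p(\delta).
$$

The map $N^\lambda$ is Lipschitz on bounded sets, uniformly in $\lambda\le1$. We may thus replace $Q_s$ by $Q_s^0$ in (A.1) at a cost of $O_p(\delta)$.

By Lemma A.1, $N^\lambda(Q_s^0)\mu_s=D_sw_s$, where $D_s\ge\lambda^r$ is a scalar and $w_s=\lambda(\lambda I+Q_s^0)^{-1}\mu_s$. Assumption 3.4 and the inequality $\lambda^2q/(\lambda+q)^2\le\lambda/4$ give

$$
|\gamma_s^\top\Theta_s^{(k)}M_sw_s|\le K(w_s^\top Q_s^0w_s)^{1/2}\lesssim\sqrt\lambda .
$$

Since $v_s\in\ker Q_s^0$, we also have $\mu_s^\top w_s\ge\|\Pi_{\ker Q_s^0}\mu_s\|_2^2\ge K^{-2}$. With $\bar D=S^{-1}\sum_sD_s$, it follows that

$$
|\Psi_1(Y-\tau W)|\le C\bar D\sqrt\lambda+O_p(\delta),\qquad \Psi_1(W)\ge\bar D(K^{-5}-C\sqrt\lambda)-O_p(\delta).
$$

The result follows from $\delta/\bar D\le\delta/\lambda^r=\sqrt\lambda\to0$. ∎

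**Proof of Theorem 4.** The groups use disjoint periods, and (A.3) gives the zero mean. Under (3.1), Lyapunov's theorem applies conditionally on $\mathcal F$. Chebyshev's inequality shows that the ratio of $\sum_g\psi_g(\tau)^2$ to its conditional mean tends to one. This proves coverage.

For the diameter, Lemma A.3 gives $\kappa^2=O_p(G^2S(S+T)/T^3)$, which is $O_p(1/m)$ if $SG\le T$. Let $\Delta$ denote either claimed rate. By (A.2), $G^{-2}\sum_g\mathbb V[\Psi_g(V)|\mathcal F]=O_p(\Delta^2)$ for regular $V$.

Write $\psi=(\psi_g(\tau))_g$ and $\Psi=(\Psi_g(W))_g$, with averages $\bar\psi$ and $\bar\Psi$. Then $|\bar\psi|$ and $\|\psi\|_2/G$ are $O_p(\Delta)$, and $\|\Psi\|_2/G=O_p(G^{-1/2}+\Delta)=o_p(1)$. As in Theorem 1, $\bar\Psi$ is bounded away from zero in probability. The claim follows because every $\tau'\in\mathcal C$ satisfies

$$
|\tau'-\tau|\,\big(\bar\Psi-z_{1-\alpha/2}\|\Psi\|_2/G\big)\le|\bar\psi|+z_{1-\alpha/2}\|\psi\|_2/G.\qquad∎
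$$

**Proof of Proposition 1.** The panel $Y$ is still regular. By (A.1) and Lemma A.1, $\mathbb E[\Psi_1(Y)|\mathcal F]=(Sm)^{-1}\sum_{i,s,t}d_s\pi_{ts}\gamma_{is}^2\tau_{it}$. The rest of the proof of Theorem 1 is unchanged. ∎

**Proof of Proposition 2.** (a) For fixed $A_s$, the map $J\mapsto MN_r(M^\top A_sM)\mu$ is a homogeneous polynomial of degree $2r+2$. It is identically zero by Lemma A.1, so its symmetric multilinear form is also zero. After averaging over orderings, the confounders enter the conditional means through this form, evaluated at the fold averages of $\mathbb E[\nu_{ts}\phi_{ts}^\top]$. They therefore drop out exactly.

The proof of (A.2) applies to each ordering. Under the random allocation, each fold average is within $O(m^{-1/2})$ of $J_s$ in $L^2$. The conditional mean of the denominator thus equals the expression in (A.3) up to $o_p(1)$.

(b) By the definition of $\beta$-mixing and induction, the law of one sector's retained observations is within $T\beta(\ell)$ of the product of its marginals in total variation. The joint law is then within $ST\beta(\ell)$ of one that satisfies Assumption 3.2. The proof of Theorem 1 depends on $T$ and $\ell$ only through the number of retained periods. ∎

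### A.2 Part II

We use Le Cam's method. Suppose two priors are supported on models with $\tau=0$ and $\tau=\tau_1$, and the implied laws of the data are within $1/2$ in total variation. Then every estimator errs by at least $\tau_1/2$ with probability at least $1/4$ in some model. In all constructions, $W_t=\Gamma Z_t$, and $u_1$ denotes a first coordinate vector. Spaces of symmetric matrices carry the Hilbert–Schmidt inner product.

#### A.2.1 Reduction to a Gram Matrix

Let $\mathbf x$ be a random $d\times T$ matrix, with $n\ge S+d+T$. Independently draw $(O',O'')$ uniformly from the $n\times(d+T)$ matrices whose columns are orthonormal and orthogonal to $\Gamma$. Let $\Xi$ be an independent standard Gaussian symmetric $T\times T$ matrix. For a symmetric $D$ with $\|D\|_{op}\lesssim S$, set

$$
\Pi^\perp Y=O'\mathbf x+O''\Lambda^{1/2},\qquad \Lambda=C_0SI_T+\sigma\Xi-D,\qquad \sigma=S/\sqrt T.\tag{A.4}
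$$

We have $\mathbb E\|\Xi\|_{op}\lesssim\sqrt T$. For large $C_0$, the event $0\preceq\Lambda\preceq2C_0SI$ therefore has probability at least $0.99$. On its complement we replace $\Lambda$ by zero. The columns of $O''\Lambda^{1/2}$ then have squared norm at most $2C_0S$ and can serve as baseline outcomes.

Two matrices of the same size with the same Gram matrix differ by an orthogonal transformation. Hence the conditional law of $\Pi^\perp Y$, given all variables other than $(O',O'')$, depends only on $\mathbf x^\top\mathbf x+\Lambda$. At a cost of $0.02$ in total variation, we may suppose that the researcher observes

$$
\mathbf x^\top\mathbf x-D+\sigma\Xi\tag{A.5}
$$

in place of $\Pi^\perp Y$.

#### A.2.2 The Construction

Let the $Z_{ts}$ and the coordinates of $\eta_{ts}\in\mathbb R^r$ be independent standard normal variables. Put $f_{ts}=(Z_{t-1,s},\dots,Z_{t-r,s})^\top+\eta_{ts}$. Give sector $s$ a type $\omega_s=(A_s,b_s')$ in

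$$
\mathcal W=\{A:\ I_r\preceq A\preceq2I_r\}\times[0,1]^{r-1}.
$$

Split $O'$ into $S$ blocks $O_s$ of $r$ columns. For $\tau\in[0,1]$, define

$$
b_s=\begin{pmatrix}-\tau\\ b_s'\end{pmatrix},\qquad H_{ts}=b_sZ_{ts}+f_{ts},\qquad \Theta_s^{(y)}=\gamma_su_1^\top+O_sA_s^{1/2},
$$

and let the baseline outcomes be the columns of $O''\Lambda^{1/2}$. Here $J_s=\left(\begin{smallmatrix}1&0\\ b_s&I_r\end{smallmatrix}\right)$ and $\|\Theta_s^\perp h\|_2\ge\|h\|_2$. So Assumptions 3.1–3.4 hold for $K\ge K_0(r)$.

We have $\gamma_s^\top Y_t=u_1^\top f_{ts}$ for every $\tau$ and every type. Reveal $(Z,\eta)$ to the researcher. Only $\Pi^\perp Y$ then carries information about $\tau$.

Let $F_s$ be the $T\times(r+1)$ matrix with rows $(Z_{ts},f_{ts}^\top)$. Then (A.4) holds with

$$
\mathbf x^\top\mathbf x=\sum_sF_sQ_sF_s^\top,\qquad Q_s=Q_\tau(\omega_s):=(b_s,I_r)^\top A_s(b_s,I_r).
$$

Column $j$ of $F_s$ equals $L_j\xi_s$, where the $\xi_s$ are independent $\mathcal N(0,I_{d_0})$ vectors, $d_0=(r+1)T+r$, and $\|L_j\|_{op}\le\sqrt2$. Take $D=\sum_s\sum_{j,k}(Q_s)_{jk}L_jL_k^\top$. It depends only on the parameters and has norm $\lesssim S$. Then (A.5) becomes

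$$
\mathcal L(Q)+\sigma\Xi,\qquad \mathcal L(Q):=\sum_{j,k}L_j\Big[\sum_s(Q_s)_{jk}(\xi_s\xi_s^\top-I)\Big]L_k^\top,\tag{A.6}
$$

where $\mathcal L$ is linear in $Q=(Q_1,\dots,Q_S)$.

**Lemma A.5.** *For $T\ge T_0$, we have $\|\mathcal L\|_{op}\le C_1(T+\sqrt S)$ with probability at least $0.99$.*

*Proof.* We use Theorem 1 of Adamczak et al. (2011). Let $x_1,\dots,x_N\in\mathbb R^q$ be independent, with $q\le N$. Suppose $\langle x_s,y\rangle$ has sub-exponential norm at most $C$ for all unit $y$, and $\Pr(\max_s\|x_s\|_2>C(Nq)^{1/4})\le e^{-\sqrt q}$. The theorem states that, with probability at least $1-2e^{-c\sqrt q}$,

$$
\Big\|N^{-1}\sum_s(x_sx_s^\top-\mathbb Ex_sx_s^\top)\Big\|_{op}\lesssim\sqrt{q/N}.
$$

Take $x_s=\operatorname{vec}(\xi_s\xi_s^\top-I)$, $q=d_0^2$ and $N=\max\{S,q\}$, adding independent copies if needed. The first condition holds for centered Gaussian quadratic forms. The second follows from $\|x_s\|_2\le\|\xi_s\|_2^2+\sqrt{d_0}$, a chi-squared tail bound and a union bound. Thus $\|(x_1,\dots,x_S)\|_{op}\lesssim\sqrt N\lesssim T+\sqrt S$. Apply this to each of the $(r+1)^2$ terms in (A.6). ∎

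**Lemma A.6.** *Let $r\ge2$, and let $\varpi_0$ be uniform on $\mathcal W$. For all small $\tau$, there is a probability measure $\varpi_\tau$ whose density with respect to $\varpi_0$ is uniformly $1+O(\tau)$, and which has the following property. The matrix $Q_\tau(\omega)$ under $\varpi_\tau$ has the same moments of degree at most $r-1$ as $Q_0(\omega)$ under $\varpi_0$.*

*Proof.* We first show that a polynomial $h$ of degree at most $r-1$ on symmetric $(r+1)\times(r+1)$ matrices is zero if it vanishes on $Q_0(\mathcal W)$.

The set $\mathcal W$ has nonempty interior, so $h(Q_0(A,b'))=0$ for all symmetric $A$ and all $b'$. These matrices are exactly the symmetric matrices with a null vector of the form $(1,0,-b')$. By continuity under small rotations, $h$ vanishes on every symmetric matrix that has a nonzero null vector with second coordinate zero. This includes all matrices of rank at most $r-1$, because their kernels have dimension at least two.

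These matrices form a cone, so each homogeneous part $h_k$ of $h$ vanishes on them. In particular, $h_k(\sum_{j\le k}t_jv_jv_j^\top)=0$. The coefficient of $t_1\cdots t_k$ shows that the multilinear form of $h_k$ vanishes on rank-one matrices. They span all symmetric matrices, so $h_k=0$.

Let $g(Q)$ list the monomials of degree at most $r-1$, including the constant. By the above, $\mathcal G_\tau=\int g(Q_\tau)g(Q_\tau)^\top d\varpi_0$ is invertible at $\tau=0$, and hence for small $\tau$. Give $\varpi_\tau$ the density

$$
1+g(Q_\tau(\omega))^\top\mathcal G_\tau^{-1}\int[g(Q_0)-g(Q_\tau)]\,d\varpi_0 .
$$

This is $1+O(\tau)$, and $\int g(Q_\tau)d\varpi_\tau=\int g(Q_0)d\varpi_0$. ∎

#### A.2.3 Proof of Theorem 3

It is enough to prove the bound separately for each of the three terms in (1.2). In each case, $c$ is a small constant that depends only on $r$.

*First term.* Take $H_{ts}=f_{ts}$ and $\Theta_s^{(y)}=O_s$, with $O'$ fixed. Let $\alpha_t^{(y)}=\Gamma g_t$, where the $g_{ts}$ are drawn independently from the density $\cos^2(\pi g/2)$ on $[-1,1]$. Assumptions 3.1–3.4 hold, and only $\Gamma^\top Y_t=\tau Z_t+g_t$ depends on $\tau$. The squared Hellinger distance between this density and its shift by $a$ is $\lesssim a^2$. The squared distance between the two laws of the data is thus $\lesssim\tau_1^2ST$. We can take $\tau_1=c/\sqrt{ST}$.

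*Second term.* Use (A.6) with $A_s=I_r$ and $b_s'=0$. The two values of $Q_s$ differ by $O(\tau_1)$. The sector terms of $\mathcal L$ are independent and centered, and $\mathbb E\|\xi_s\xi_s^\top-I\|_{HS}^2\lesssim T^2$. The Kullback–Leibler divergence is therefore at most

$$
C\tau_1^2ST^2/\sigma^2=C\tau_1^2T^3/S .
$$

We can take $\tau_1=c\min\{1,\sqrt{S/T^3}\}$.

*Third term.* This exceeds the second only if $r\ge2$ and $S\ge T^{3/2}$, so assume both. Draw the types independently from $\varpi_0$ or from $\varpi_{\tau_1}$. Put

$$
\varsigma=\frac{\sigma}{C_1(T+\sqrt S)}\ge\frac1{2C_1}.
$$

On the event of Lemma A.5, (A.6) can be simulated from the observations $Q_s+\varsigma\Xi_s$, $s\le S$, with independent standard Gaussian $\Xi_s$. To do so, apply $\mathcal L$ and add Gaussian noise with covariance $\sigma^2I-\varsigma^2\mathcal L\mathcal L^*\succeq0$. It suffices to compare these simpler observations.

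Let $p_0$ and $p_1$ be the two densities of one of them, and let $\varphi_\varsigma$ be the density of the noise. Translate so that $Q_s$ has mean zero under the first prior. Jensen's inequality gives $p_0\ge e^{-C/\varsigma^2}\varphi_\varsigma$. Let $\Delta$ be the difference between the two laws of $Q_s$. Then

$$
\chi^2(p_1,p_0)\lesssim\int\frac{(p_1-p_0)^2}{\varphi_\varsigma}=\iint e^{\langle Q,Q'\rangle/\varsigma^2}d\Delta(Q)\,d\Delta(Q')=\sum_{k\ge0}\frac{\|\int Q^{\otimes k}d\Delta\|_{HS}^2}{k!\,\varsigma^{2k}}.
$$

By Lemma A.6, the integrals in the numerators vanish for $k<r$ and have norm at most $C^k\tau_1$ otherwise. Over the $S$ sectors, the Kullback–Leibler divergence is thus $\lesssim S\tau_1^2\varsigma^{-2r}$. We can take $\tau_1=c\min\{1,\varsigma^r/\sqrt S\}$.

If $S\le T^2$, then $\varsigma\gtrsim S/T^{3/2}$, which gives the third term. If $S>T^2$, then $\varsigma\gtrsim\sqrt{S/T}$ and $\varsigma^r/\sqrt S\gtrsim1$, which gives a constant. ∎

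### A.3 Part III

#### A.3.1 Proof of Theorem 5(a)

Choose any $(\hat\Omega,\tilde\tau)$ with $\|\hat\Omega\|_{op}\le K$, $\hat\Omega^\top\Gamma=I_S$ and $\hat\Omega^\top(Y_t-\tilde\tau W_t)=0$ for all $t$. The true pair $(\Omega,\tau)$ is feasible. With $U_t^{(k)}=\alpha_t^{(k)}+\Theta^{(k)}H_t$, we have

$$
\hat\Omega^\top U_t^{(y)}=(\tilde\tau-\tau)\big(\operatorname{diag}(\pi_t)Z_t+\hat\Omega^\top U_t^{(w)}\big).
$$

Take the inner product with $Z_t^\circ=Z_t-\rho H_t$, sum over $t$, and divide by $ST$. Since $Z^\circ$ is independent of $H$,

$$
\Big|\frac1{ST}\sum_tZ_t^{\circ\top}\hat\Omega^\top U_t^{(k)}\Big|\le\frac{K\sqrt S}{ST}\Big\|\sum_tU_t^{(k)}Z_t^{\circ\top}\Big\|_{HS}=O_p(\sqrt{S/T}).
$$

Also, $(ST)^{-1}\sum_{t,s}\pi_{ts}Z_{ts}Z_{ts}^\circ\ge K^{-2}-o_p(1)$. The claim follows. ∎

#### A.3.2 Proof of Theorem 5(b)

*Step 1: the construction.* Fix an integer $k>1/\epsilon$; constants below may depend on $k$. Let $f_{ts}=(Z_{ts},\eta_{ts})^\top$ and $\varepsilon_{tsl}$, $l\le k$, be independent $\mathcal N(0,I_2)$ vectors. Let $q_\tau=(-\tau,1)^\top(-\tau,1)$, and define

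$$
B_{0,\tau}=q_\tau,\qquad B_{l,\tau}=\frac1kI_2+(-1)^l\binom kl(q_\tau-q_0)\quad(1\le l\le k).
$$

Choose $\tau_1\in(0,1]$ so that $\frac1{2k}I\preceq B_{l,\tau}\preceq\frac2kI$ for $l\ge1$ and $\tau\in[0,\tau_1]$. Let $x_{ts}\in\mathbb R^{2k+1}$ stack

$$
x_{ts}^{(0)}=\eta_{ts}-\tau Z_{ts},\qquad x_{ts}^{(l)}=B_{l,\tau}^{1/2}f_{ts}+\sqrt l\,\varepsilon_{tsl}\quad(1\le l\le k).
$$

Let $\mathbf x$ stack the $S$ blocks $(x_{1s},\dots,x_{Ts})$ and $k$ further blocks $\sqrt l\,E_l$. The $E_l$ are independent $T\times T$ standard Gaussian matrices. Set $\gamma_s^\top Y_t=\eta_{ts}$, and define $\Pi^\perp Y$ by (A.4) with $D=0$. This is possible if $n\ge(3k+3)S$.

*Step 2: the assumptions hold.* Let $\rho^2=\mathbb V[\mathbb E[Z_{ts}|x_{ts}]]>0$ and $H_{ts}=\mathbb E[Z_{ts}|x_{ts}]/\rho$. Then $(Z_{ts},H_{ts})$ is standard bivariate normal with correlation $\rho$.

Given $x_{ts}^{(0)}$, the vector $f_{ts}$ has unit variance in the direction $(1,\tau)$. The other coordinates of $x_{ts}$ add precision at most $\sum_l2/(kl)\le2$. Hence $1-\rho^2\ge1/(3(1+\tau^2))\ge1/6$.

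Write $x_{ts}=\vartheta H_{ts}+x_{ts}^\circ$, with $x_{ts}^\circ$ uncorrelated with $H_{ts}$. Then $\mathbb E[x_{ts}^\circ Z_{ts}]=\rho\,\mathbb E[x_{ts}^\circ H_{ts}]=0$, so $x^\circ$ is independent of $(Z,H)$. Let $O_s$ be the block of $O'$ that multiplies $x_{ts}$. We have

$$
Y_t-\tau W_t=\sum_s(\gamma_su_1^\top+O_s)x_{ts}+(\text{terms in }E_l\text{ and }\Lambda).
$$

Set $\Theta_s^{(y)}=(\gamma_su_1^\top+O_s)\vartheta$, and collect the remaining terms in $\alpha_t^{(y)}$. These are independent of $(Z,H)$, so the construction is a prior over models of the form (1.1).

The matrix $\Omega$ with columns $\gamma_s-O_su_1$ has norm $\sqrt2$ and satisfies Assumption 3.5. Since $S\ge T$, chi-squared tail bounds give $\max_t\|\alpha_t^{(y)}\|_2^2\lesssim S$ with probability tending to one. On the complement we set $\alpha^{(y)}=0$. Finally, multiplying $Y$ by a small constant enforces the bounds in Assumption 3.1. This only rescales $\tau_1$.

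*Step 3: the derivative in $\tau$.* Reveal $f$ and condition on it. By (A.5), it remains to compare the densities $p_\tau$ of $\mathcal M_\tau+\sigma\Xi$, where $\mathcal M_\tau=\mathbf x^\top\mathbf x$.

For symmetric $L$, put $R_l=(I-2ilL)^{-1}$. If $x\sim\mathcal N(\mu,lI_T)$, then

$$
\mathbb Ee^{ix^\top Lx}=\det(R_l)^{1/2}\exp(i\mu^\top LR_l\mu).
$$

The rows of $\mathbf x$ are independent vectors of this form. Let $F_s$ have rows $f_{ts}^\top$. The characteristic function of $\mathcal M_\tau$ is

$$
\chi_\tau(L)=c(L)\exp\Big(i\sum_{l=0}^k\operatorname{tr}\Big[LR_l\sum_sF_sB_{l,\tau}F_s^\top\Big]\Big),
$$

with $c(L)$ free of $\tau$. For $0\le l\le k$ we have $\partial_\tau B_{l,\tau}=(-1)^l\binom kl\partial_\tau q_\tau$. Apply the identity

$$
\sum_{l=0}^k(-1)^l\binom kl\frac1{1+lu}=\frac{k!\,u^k}{\prod_{l=1}^k(1+lu)}
$$

with $u=-2iL$. Writing $D_\tau=\sum_sF_s(\partial_\tau q_\tau)F_s^\top$, we get

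$$
\partial_\tau\chi_\tau(L)=k!(-2)^k\operatorname{tr}\big[(iL)R_1(iL)R_2\cdots(iL)R_k(iL)D_\tau\big]\chi_\tau(L).
$$

Let $\hat\Sigma_l=E_l^\top E_l/T$. A Gaussian integral gives

$$
\mathbb E\big[\hat\Sigma_le^{il\operatorname{tr}(LE_l^\top E_l)}\big]=R_l\,\mathbb E\big[e^{il\operatorname{tr}(LE_l^\top E_l)}\big].
$$

The $E_l$ are independent of each other and of the other rows of $\mathbf x$. Therefore

$$
\partial_\tau\chi_\tau(L)=k!(-2)^k\,\mathbb E\big[\wp(iL)e^{i\langle L,\mathcal M_\tau\rangle}\big],\qquad \wp(L):=\operatorname{tr}[L\hat\Sigma_1\cdots L\hat\Sigma_kLD_\tau].
$$

*Step 4: total variation.* Let $\varphi_\sigma$ be the density of $\sigma\Xi$. Multiply by its characteristic function and invert the Fourier transform. The Gaussian factor justifies differentiation under the integral, and

$$
\partial_\tau p_\tau(x)=k!(-2)^k\,\mathbb E\big[(\wp(-\nabla)\varphi_\sigma)(x-\mathcal M_\tau)\big].
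$$

The polynomial $\wp$ is homogeneous of degree $k+1$. On general matrices it has a coefficient tensor of norm $\|D_\tau\|_{HS}\prod_l\|\hat\Sigma_l\|_{HS}$. Restricting to symmetric matrices and symmetrizing cannot increase this norm. By Cauchy–Schwarz and the orthogonality of Hermite polynomials,

$$
\|\wp(-\nabla)\varphi_\sigma\|_{L^1}\le\sqrt{(k+1)!}\ \sigma^{-(k+1)}\|D_\tau\|_{HS}\prod_{l\le k}\|\hat\Sigma_l\|_{HS}.
$$

We have $\mathbb E\|\hat\Sigma_l\|_{HS}\lesssim\sqrt T$. Since $S\ge T$, we also have $\mathbb E\|D_\tau\|_{HS}\lesssim S\sqrt T$. Integrating over $\tau\in[0,\tau_1]$ and averaging over $f$ gives

$$
\mathbb E\|p_{\tau_1}-p_0\|_{L^1}\lesssim S\Big(\frac{\sqrt T}{\sigma}\Big)^{k+1}=\frac{T^{k+1}}{S^k}\le T^{1-k\epsilon}\to0 .
$$

The constant $\tau_1$ depends only on $k$, so Le Cam's method completes the proof. ∎
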